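# An Optimal Approximation Algorithm for Interval Selection with Submodular Profits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of choosing pairwise disjoint intervals from an explicit list so as to maximize a monotone submodular function given by a value oracle. It contains the weighted job interval selection problem and throughput maximization with batching. The best published approximation ratio is 4, and Chekuri and Quanrud asked whether it can be improved. We give, for every fixed $\epsilon>0$, a randomized polynomial time algorithm with expected ratio $2+\epsilon$. The constant is best possible unless NP = RP: a ratio of $2-\epsilon$ is NP-hard, even for coverage functions on laminar families of intervals.

*Key words:* scheduling; interval graphs; submodular maximization; approximation algorithms; hardness of approximation

## 1. Introduction

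**Problem statement and motivation.** An instance of *submodular interval selection* (SIS) consists of a list $\mathcal I$ of $n$ intervals and a value oracle for a function $f$ on subsets of $\mathcal I$. Different members of $\mathcal I$ may occupy the same time. We assume that $f$ is a *profit function*, meaning that it is monotone and submodular with $f(\emptyset)=0$. A *schedule* is a set of pairwise disjoint intervals, and we seek a schedule of maximum profit.

In the job interval selection problem (JISP), each interval belongs to one job, and the profit is the number or weight of the jobs that receive an interval. SIS also allows an interval to serve a batch of jobs, and allows jobs to be partial substitutes for one another. Several machines are handled by placing their time lines end to end.

**Our results.** Our main result is a randomized $(2+\epsilon)$-approximation for SIS, in expectation (Theorem 2.1). The intervals and the profit function are arbitrary. The running time is $n^{2^{\mathrm{poly}(1/\epsilon)}}$, which is polynomial for fixed $\epsilon$. As an application, the ratio for throughput maximization with batching and explicitly listed intervals drops from 4 to $2+\epsilon$, for all batch sizes. We complement the algorithm with a short proof that a ratio of $2-\epsilon$ is NP-hard (Theorem 3.1).

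**Previous work.** For unweighted JISP, the greedy algorithm has ratio 2 [20]. Chuzhoy, Ostrovsky, and Rabani [10] obtained $e/(e-1)+\epsilon$ by cutting the time line into blocks and enumerating schedules within each block. Better ratios are known for unweighted jobs with release dates and deadlines [16, 1, 9]. For weighted JISP, the local ratio technique gives 2 [3, 5].

Bar-Noy, Guha, Katz, Naor, Schieber, and Shachnai [4] gave a 4-approximation for throughput maximization with batching. They obtained 2 when batches are unbounded and each job has one time window. Feldman [13] gave a 4-approximation for SIS using contention resolution [8]. Chekuri and Quanrud [7] matched this ratio deterministically, also for chordal graphs. They asked whether 4 can be beaten for intervals, and whether stronger lower bounds hold. Maximum coverage yields a lower bound of $e/(e-1)$ [12]. Our two theorems answer both questions.

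**Our methods.** As in continuous greedy algorithms [6, 14], we grow a random set whose profit increases at least as fast as the marginal profit of the optimum. After time $T$, such a set has a fraction $1-e^{-T}$ of the optimal profit. Our set need not be a schedule. We only require a random schedule that is as good as the set for every profit function.

The main step turns a construction that runs until time $T<\ln 2$ into one that runs slightly longer. We cut the time line into blocks, an idea from [10], and cut the blocks into cells, using random shifting [15]. A cell that is often covered by longer intervals has time to spare. We use this time to give the cell a head start, directed by the fractional solution conditioned on the intervals around it. The resulting process can be rounded by stopping it at a random time with density proportional to $e^t$. This is where the value $\ln2$ enters, since $\int_0^{\ln 2}e^t\,dt=1$.

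The process is guided by a Sherali–Adams solution [19] and does not depend on $f$. Its analysis produces a linear function that tells us how to improve that solution, and online gradient ascent [21] finds a good one. The hardness proof uses layered label cover [11] and random partitions in the manner of Feige [12].

## 2. A $(2+\epsilon)$-Approximation Algorithm for SIS

We may assume that every interval is a set of consecutive integers in $[1,N]$, where $N\le 2n$. We add the unused points $0$ and $N+1$. Write $f(Y\mid W)=f(W\cup Y)-f(W)$ and
$$h(t)=1-e^{-t}.$$
Fix $0<\epsilon\le 1/10$, and put
$$\theta=\frac{\epsilon}{64},\quad \eta=\frac{\epsilon\theta}{100},\quad \Delta=\frac{\epsilon\eta}{2},\quad \delta=\frac{\epsilon\Delta}{24},\quad M=\Big\lceil\frac{2}{\epsilon\Delta}\Big\rceil,\quad K=\big\lceil M(3/\delta)^M\big\rceil+1 .$$

We use two consequences of submodularity. First, for a profit function $g$, sets $Y_1,\dots,Y_m$, and $S\subseteq\{1,\dots,m\}$,
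$$g\Big(\bigcup_{j\in S}Y_j\Big)\ \ge\ \sum_{j\in S}g(Y_j\mid Y_1\cup\dots\cup Y_{j-1}),\tag{1}$$
with equality if $S$ is an initial segment.

Second, order a schedule $O$ from left to right, and define the *share* of $o\in O$ by $a_o(W)=f(o\mid W\cup O_{<o})$. Shares are nonnegative and nonincreasing in $W$, and they sum to $f(O\mid W)$. For every $O'\subseteq O$,
$$\sum_{o\in O'}a_o(W)\ \le\ f(Y\mid W)+\sum_{o\in O'}a_o(W\cup Y).\tag{2}$$
Indeed, the differences $a_o(W)-a_o(W\cup Y)$ are nonnegative, and their sum over all of $O$ is at most $f(Y\mid W)$.

A random set $X$ *dominates* a random set $Y$ if $E\,g(X)\ge E\,g(Y)$ for every profit function $g$. Since $g(\cdot\mid W)$ is a profit function, domination is preserved under unions of independent random sets.

**Pseudo-schedules.** The *view* of a schedule $O$ on a set $Q$ of points is the set $O|_Q$ of its intervals that meet $Q$. A *pseudo-schedule of degree* $k\ge2$ gives, for every $Q$ with $|Q|\le k$, a distribution on the possible views on $Q$. These distributions must be consistent under restriction. Pseudo-schedules form a polytope with $n^{O(k)}$ variables and constraints, which contains every schedule.

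We write $\mu(I)$ for the probability that the view on a point of $I$ contains $I$. It does not depend on the point, and $\sum_{I\ni t}\mu(I)\le1$ for every $t$.

A *$k$-local function* $L$ is a formal linear combination of indicators $\mathbf 1[O|_Q=A]$ with $|Q|\le k$. Replacing the indicators by their probabilities defines $\mu(L)$. Suppose that $\mu$ has degree $k+K$ and that an event $\mathcal E$ is determined by the view on at most $K$ points. Conditioning gives a pseudo-schedule $\mu|\mathcal E$ of degree $k$, and
$$\mu(\mathbf 1_{\mathcal E}\,L)=\mu(\mathcal E)\cdot(\mu|\mathcal E)(L).\tag{3}$$
If $\mu(\mathcal E)=0$, we let $\mu|\mathcal E$ be the empty schedule.

A *profile* of degree $k$ is a piecewise constant map $t\mapsto\mu_t$ from $[0,T]$ to pseudo-schedules of degree $k$. Here $t$ is the time of the growth process, which is unrelated to the time line of the instance.

DEFINITION 2.1 *Let $\mathcal J\subseteq\mathcal I$ and let $\mu$ be a profile of degree $k$ on $[0,T]$. Consider random sets $P(t)\subseteq\mathcal J$, with $P(0)=\emptyset$, whose law is Lipschitz in $t$. They form a* certified process with loss $\kappa$ *if, for every profit function $f$, there are $k$-local functions $L_{t,W}$ ($t\in[0,T]$, $W\subseteq\mathcal I$) such that*
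$$\frac{d}{dt}E\,f(W\cup P(t))=\mu_t(L_{t,W})\quad\text{for almost every }t,\tag{4}$$
$$L_{t,W}(O)\ge\sum_{o\in O\cap\mathcal J}\big(E\,a_o(W\cup P(t))-\kappa\,a_o(\emptyset)\big)\quad\text{for every }t\text{ and every schedule }O.\tag{5}$$

DEFINITION 2.2 *A $(T,k,\kappa)$-*scheme *assigns to every $\mathcal J$ and every profile of degree $k$ on $[0,T]$ a certified process with loss $\kappa$, and a random schedule $R\subseteq\mathcal J$ that dominates $P(T)$. In expected polynomial time, one must be able to sample $R$, $P(t)$, and an unbiased estimate of $L_{t,W}$ whose coefficients have absolute value at most $\mathrm{poly}(n)f(\mathcal I)$.*

A scheme also handles shorter profiles. We pad the profile with the empty schedule. By (4) and (5) with $O=\emptyset$, the expected profit does not decrease during the padding.

The simplest example is the *independent process*, which contains each $I\in\mathcal J$ independently with probability $h(\int_0^t\mu_s(I)\,ds)$. It is certified with loss 0 by
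$$L_{t,W}(O)=\sum_{I\in O\cap\mathcal J}E\,f(I\mid W\cup P(t)).$$
To *prune* its final set, discard every interval whose first point lies in another member of the set. The result is a schedule. Suppose each interval survives pruning with conditional probability at least $1-\lambda$. Its survival and its term in (1) are both nonincreasing functions of the other independent choices. By Harris's inequality, pruning therefore retains a fraction $1-\lambda$ of the expected profit [8].

**Hiding.** The following operation combines processes while leaving room for later deletions. Let $\mathcal J_1,\dots,\mathcal J_m$ be disjoint families, and let $0\le\rho_1\le\dots\le\rho_m\le1/2$. For each $j$, let $\mathcal E_j$ be the sure event or an event determined by the view on two points. We require that a schedule violating $\mathcal E_j$ has no interval in $\mathcal J_j$. Given a profile $\mu$, define the *clocks*
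$$s_j(\tau)=\int_0^\tau\frac{\mu_t(\mathcal E_j)}{1-\rho_je^{-t}}\,dt .$$
Let $\mu^j$ be the profile that equals $\mu_\tau|\mathcal E_j$ at time $s_j(\tau)$. Take independent certified processes $P_j$ for $(\mathcal J_j,\mu^j)$, and an independent uniform $\xi\in[0,1]$. Call $j$ *visible* at time $\tau$ if $\xi>\rho_je^{-\tau}$. Let $P(\tau)$ be the union of $P_j(s_j(\tau))$ over the visible $j$.

LEMMA 2.1 *If every $P_j$ has loss $\kappa$, then $P$ is a certified process with loss $\kappa$ for $\bigcup_j\mathcal J_j$ and $\mu$.*

PROOF. We omit the time arguments. Let $P^+$ be the union of all the $P_j$, and let $\phi_j=E\,f(P_j\mid W\cup P_1\cup\dots\cup P_{j-1})$. The visible indices form an initial segment, so
$$E\,f(P\mid W)=\sum_j(1-\rho_je^{-\tau})\,\phi_j.\tag{6}$$
With the clocks held fixed, the derivative of (6) is $\sum_j\rho_je^{-\tau}\phi_j=E\,f(P^+\mid W\cup P)$. The speed of clock $j$, multiplied by the probability that $j$ is visible, is $\mu_\tau(\mathcal E_j)$. By (3), condition (4) holds for
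$$L_{\tau,W}=E\,f(P^+\mid W\cup P)+\sum_j\mathbf 1_{\mathcal E_j}\,E\big[L^j_{s_j,\,W\cup(P\setminus\mathcal J_j)}\ \big|\ j\text{ visible}\big],$$
where $L^j$ certifies $P_j$. At a schedule $O$, the $j$th term is at least
$$\sum_{o\in O\cap\mathcal J_j}\big(E\,a_o(W\cup P^+)-\kappa a_o(\emptyset)\big).$$
Now (2) gives (5). □

LEMMA 2.2 *There is a $(1/5,2,0)$-scheme.*

PROOF. Apply hiding to one independent process, with the sure event and $\rho=1/2$. Its clock ends by time $2/5$, so pruning retains at least $3/5$ of its expected profit. The process is visible at time $1/5$ with probability $1-e^{-1/5}/2<3/5$. □

**The partition.** Suppose that the intervals $I\in\mathcal J$ have masses $X_I\ge0$, with $\sum_{I\ni t}X_I\le1$ for every point $t$. Starting from $t_0=0$, let $t_{i+1}$ be the first point after $t_i$ such that the intervals containing both points have mass at most $\eta$. Stop at $N+1$, and call the resulting set $G_0$. An interval is *long* if it contains two points of $G_0$.

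We refine $G_0$ to $G_1\subseteq\dots\subseteq G_M$. Consider the gap between two consecutive points of $G_{i-1}$. The intervals that meet $G_{i-1}$ and have an endpoint in the gap have mass at most 2. Scan the gap from left to right, adding up the masses of these endpoints. Whenever the sum exceeds $\delta$, put the current point in $G_i$ and reset the sum. This adds at most $2/\delta$ points per gap.

Choose $i$ and $b$ independently and uniformly from $\{1,\dots,M\}$. We use the following terms.

- The *cells* are the maximal nonempty runs of points outside $G_i$.
- The *cut points* are $0$, $N+1$, and the points $t_j$ with $j\equiv b \pmod M$.
- A *block* $B$ extends from one cut point to the next, inclusive. We write $Q_B=G_{i-1}\cap B$.
- An interval of $\mathcal J$ is *pinned* if it meets $G_{i-1}$. It is *medium* if it is pinned, is not long, and contains no cut point. It is *short* if it lies inside a cell.
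- An interval that is not long, medium, or short is *ignored*.

Let $m_c$ be the mass of the pinned intervals that contain the cell $c$.

LEMMA 2.3 *Each interval is ignored with probability at most $1/M$. For all choices of $i$ and $b$:*

*(i) $|Q_B|\le K$ for every block.*

*(ii) The long intervals containing any given point have mass at most $3\eta$.*

*(iii) Every cell $c$ has $m_c\ge\eta$, and the pinned intervals that meet $c$ without containing it have mass at most $\delta$.*

PROOF. An interval with exactly one point of $G_0$ is ignored for one value of $b$. An interval disjoint from $G_0$ is ignored only if $G_i$ is the first refinement that it meets.

Each refinement multiplies the number of gaps by at most $3/\delta$, which gives (i). A long interval through a point of $[t_j,t_{j+1})$ contains two consecutive points among $t_{j-1},\dots,t_{j+2}$, which gives (ii).

A cell between $t_j$ and $t_{j+1}$ lies in $[t_j,t_{j+1}-1]$. By the choice of $t_{j+1}$, the intervals containing this range have mass more than $\eta$. Finally, a pinned interval that meets a cell without containing it has an endpoint in the cell. This proves (iii). □

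A cell is *low* if $m_c\le\theta$, and *high* otherwise.

**The process inside a block.** Suppose that a $(T,k,\kappa)$-scheme is given, with $T\ge1/5$ and $\kappa\ge\epsilon$. Fix a block $B$. We construct a process for its medium intervals and the short intervals in its high cells. In this construction and in Lemmas 2.4–2.6, "cell" means a high cell of $B$.

For a view $A$ on $Q_B$, let $\mathrm{med}(A)$ be its set of medium intervals. Consider the members of $A\cap\mathcal J$ that are not long. A cell is *free* under $A$ if none of them meets it, *covered* if one of them contains it, and *partial* otherwise.

Let $\nu$ be a profile of degree $k+K$ on $[0,H]$, where $H=T+\gamma$. Put
$$y_c(\tau)=\int_\tau^H\nu_t(c\text{ is not free})\,dt .$$
We assume that, for every cell $c$,
$$0<\gamma\le\theta-\eta,\qquad e^{H+\gamma}\le2,\qquad y_c(0)\ge\gamma+\eta,\qquad\int_0^H\nu_t(c\text{ is partial})\,dt\le2\delta.\tag{7}$$
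Define
$$s_c(\tau)=\tau-\gamma+y_c(\tau),\qquad U(\tau)=\frac1{h(\max\{\tau-\gamma,\eta\})}.$$
The clock $s_c$ has speed $\nu_\tau(c\text{ is free})$. It starts at $\eta$ or above and ends at $T$. Hence
$$2\le 1/h(T)\le 1/h(s_c(\tau))\le U(\tau).$$

We draw a Poisson process of *arrivals* $(\sigma,u,A)$, where $0<\sigma<H$, $0<u<U(\sigma)$, and $A$ is a view on $Q_B$. Its intensity is $\nu_\sigma(A)\,d\sigma\,du$. Let $\Pi_\tau$ be the set of arrivals before time $\tau$.

An arrival is *marked* if $u<1$. Define a weight $w_\tau=w_\tau(\Pi_\tau)$ as the sum of two terms. The first is 1 if $\Pi_\tau$ has no marked arrival, and 0 otherwise. The second is
$$\frac1{U(\sigma)}\exp\int_\sigma^\tau U(t)\,dt\tag{8}$$
if the last arrival of $\Pi_\tau$ occurs at a time $\sigma\ge\gamma+\eta$ and no earlier arrival is marked. Otherwise the second term is 0.

Arrivals create *pieces*, each of which is an independent run of the given scheme. The arrival $(\sigma,u,A)$ has the following pieces *available*.

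- If $c$ is free under $A$ and has no piece yet, a *main piece* is available in $c$. Its family consists of the short intervals in $c$, and its *level* is $s_c(\sigma)$. Its profile is $\nu_\sigma|A$ up to that level. For $\tau\ge\sigma$, its profile at time $s_c(\tau)$ is $\nu_\tau|(c\text{ is free})$, and its clock shows $s_c(\tau)$.
- If $c$ is partial under $A$ and has no side piece yet, a *side piece* is available in $c$. Its family consists of the short intervals in $c$ that are disjoint from all members of $A$. Its level is $T$, its profile is constantly $\nu_\sigma|A$, and its clock stays at $T$.

The arrival creates an available piece $q$ of level $s_q$ if $u<1/h(s_q)$. It also *carries* the set $\mathrm{med}(A)$ if $u<w_\sigma$. Let $P_B(\tau)$ be the union of the sets carried so far and the pieces created so far, each piece taken at its current clock value.

The weights let outcomes with few pieces collect the profit of medium intervals on behalf of outcomes with many pieces. The next lemma makes this precise.

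LEMMA 2.4 *(i) We have $w_\tau\le e^\tau\le 2$ and $E\,w_\tau\le1$.*

*(ii) Every nonnegative nonincreasing set function $a$ satisfies $E[w_\tau\,a(P_B(\tau))]\ge E\,a(P_B(\tau))-\theta\,a(\emptyset)$.*

*(iii) Fix $\sigma<\tau$, a history $\Pi_\sigma$, a view $A$, and $z\in[1,U(\sigma)]$. Then*
$$\int_0^zE\big[w_\tau\ \big|\ \Pi_\sigma,\text{ an arrival at }(\sigma,u,A)\big]\,du\ \le\ z-1+z\,h(\sigma).$$

PROOF. For $\sigma\ge\gamma+\eta$, expression (8) equals
$$h(\sigma-\gamma)\,\frac{e^{\tau-\gamma}-1}{e^{\sigma-\gamma}-1}\ \le\ e^\tau-1 .$$
Thus $w_\tau\le e^\tau$.

Consider the following random modification of $\Pi_\tau$. If no arrival is marked, change nothing. If the first marked arrival occurs before $\gamma+\eta$, declare failure; this has probability at most $\theta$. Otherwise, let $\sigma$ be its time, erase all later arrivals, and redraw its coordinate $u$ uniformly from $(0,U(\sigma))$.

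The probability that the original process has no arrival in $(\sigma,\tau)$ is $\exp(-\int_\sigma^\tau U)$. Therefore $w_\tau$ is exactly the density of the successfully modified history with respect to the law of $\Pi_\tau$. In particular, $E\,w_\tau\le1$.

The first marked arrival creates all its available pieces. It also carries its medium intervals, since $u<1\le w_\sigma$. So the modification can only remove pieces and carried sets. This gives (ii).

For (iii), the weight vanishes if $\Pi_\sigma$ has a marked arrival, so assume that it has none. The term (8) in which the given arrival is last contributes at most $h(\sigma)$ in expectation: it contributes $1/U(\sigma)$ if $\sigma\ge\gamma+\eta$, and 0 otherwise. All other contributions vanish for $u<1$. For $u\ge1$ they total at most 1, by the density argument applied to the arrivals in $(\sigma,\tau)$. Integrate over $u$. □

LEMMA 2.5 *$P_B$ is a certified process for $\nu$ with loss $\kappa+12\delta$.*

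PROOF. The expected profit changes through the clocks of main pieces and through arrivals. Let $L^q$ certify the piece $q$, and let $P_{-q}$ be the union defining $P_B(\tau)$ with $q$ omitted. By (3), the clocks contribute $\nu_\tau(L')$ to the derivative, where
$$L'=E\sum_{\text{main pieces }q}\mathbf 1[\text{the cell }c\text{ of }q\text{ is free}]\;L^q_{s_c(\tau),\,W\cup P_{-q}}.$$

Now fix $\Pi_\tau$ and $V=W\cup P_B(\tau)$, and consider an arrival $(\tau,u,A)$. For $t\ge0$, let $Y(t)$ consist of its carried set, if any, and each piece $q$ that it creates, taken at clock value $\max\{s_q-t,0\}$. Put $F(t)=E\,f(Y(t)\mid V)$. The arrival gains
$$F(0)=\int_0^\infty e^{-t}\big(F(t)-F'(t)\big)\,dt .$$
Every new piece has profile $\nu_\tau|A$ below its level. By (4), $F(0)=(\nu_\tau|A)(J_{u,A})$, where
$$J_{u,A}=\int_0^\infty e^{-t}\Big(F(t)+\sum_{q:\,s_q>t}E\,L^q_{s_q-t,\;V\cup Y_{-q}(t)}\Big)dt .$$
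Integrating against the arrival intensity shows that (4) holds for the $(k+K)$-local function
$$L_{\tau,W}=L'+\sum_A\mathbf 1[O|_{Q_B}=A]\;E\int_0^{U(\tau)}J_{u,A}\,du .$$

To prove (5), fix a schedule $O$ with view $A$. Let $O_q$ be the part of $O$ in the family of $q$. Apply (5) to each $L^q$ inside $J_{u,A}(O)$, and then apply (2) with $Y=Y(t)$. Carried intervals have share zero once $Y(t)$ is added. We get
$$J_{u,A}(O)\ge\mathbf 1[u<w_\tau]\sum_{o\in\mathrm{med}(A)}a_o(V)+\sum_{q\text{ created}}h(s_q)\sum_{o\in O_q}\big(a_o(V)-\kappa a_o(\emptyset)\big).$$
Integration over $u$ cancels the factors $h(s_q)$:
$$\int J_{u,A}(O)\,du\ \ge\ w_\tau\sum_{o\in\mathrm{med}(A)}a_o(V)+\sum_{q\text{ available}}\ \sum_{o\in O_q}\big(a_o(V)-\kappa a_o(\emptyset)\big).$$

By Lemma 2.4(ii), the first sum accounts for the medium intervals of $O$, with loss $\theta\le\kappa$.

A short interval $o\in O$ lies in a cell $c$ that is free or partial under $A$. Suppose that $c$ has no side piece yet. If $c$ is free and has a main piece, then $L'$ accounts for $o$. In every other case an available piece accounts for $o$. By (7), the probability that $c$ has a side piece is at most $2\delta/h(T)\le12\delta$. □

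**Rounding a block.** Put $Z=e^\gamma+28\delta$, so that $e^H-1\le 1\le Z\le2$. We construct $R_B$ in four steps.

(i) Choose a stopping time $\tau\in[0,H]$ with density $e^\tau/Z$. Draw $\Pi_\tau$ and a view $A$ from $\nu_\tau$, and append a *final* arrival $(\tau,0,A)$. With the remaining probability $1-(e^H-1)/Z$, draw $\Pi_H$ and append nothing.

(ii) If there is a final arrival, *accept* it with probability $w_\tau/e^\tau$. On acceptance, output $\mathrm{med}(A)$ and discard all earlier pieces in cells that are not free under $A$.

(iii) Discard every piece whose cell later received a side piece.

(iv) For each remaining piece, output the schedule supplied by the given scheme.

At most one piece remains in each cell. On acceptance, each remaining piece lies in a free cell or is a side piece of the final arrival. Hence $R_B$ is a schedule. By Lemma 2.4(i), it contains a medium interval $I$ with probability at most $\int_0^H\nu_t(I)\,dt$.

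LEMMA 2.6 *Every profit function $g$ satisfies $Z\cdot E\,g(R_B)\ge E\,g(P_B(H))$.*

PROOF. By domination, we may replace the schedule of each piece by its process at time $T$. This is also the form in which every piece occurs in $P_B(H)$.

Order pieces by arrival time. Within an arrival, order them by increasing level, breaking ties from left to right, and put the medium intervals last. If a piece is created, so is every available piece before it. If the medium intervals are carried, all available pieces are created, because $w_\sigma\le2\le1/h(s_q)$.

Fix $\Pi_\sigma$, $\sigma$, and $A$. For an available piece $q$, let $\phi_q$ be its expected marginal profit over all preceding pieces. Define $\phi_{\rm med}$ in the same way for $\mathrm{med}(A)$. These numbers do not depend on $u$ or on later arrivals. Ignoring earlier carried sets only increases marginal profits. The Mecke formula, which turns a sum over Poisson arrivals into an integral against their intensity, gives
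$$E\,g(P_B(H))\le\int_0^HE\sum_A\nu_\sigma(A)\Big(w_\sigma\phi_{\rm med}+\sum_{q\text{ available}}\frac{\phi_q}{h(s_q)}\Big)d\sigma.\tag{9}$$
By (1), $Z\cdot E\,g(R_B)$ is at least an expression of the same form. We compare coefficients. The coefficient of $\phi_{\rm med}$ is $e^\sigma\cdot w_\sigma/e^\sigma=w_\sigma$, as in (9).

Consider an available piece of level $s$ in a cell $c$, and put $y=s-\sigma+\gamma$. For a main piece $y=y_c(\sigma)$, and for a side piece $y=H-\sigma$. In both cases $y_c(\sigma)\le y\le H-\sigma$. There are four contributions to its coefficient.

- Creation by the final arrival contributes $e^\sigma$. Such a piece is never discarded.
- Creation by an ordinary arrival contributes $(Z-e^\sigma+1)/h(s)$, before discards.
- Step (iii) removes at most $28\delta/h(s)$. Later ordinary arrivals account for $12\delta Z\le24\delta$ of the numerator, and the final arrival accounts for $2\delta e^H\le4\delta$.
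- Step (ii) removes at most $y\,(1-h(s)+h(\sigma))/h(s)$. To see this, apply Lemma 2.4(iii) with $z=1/h(s)$, multiply by $\nu_\tau(c\text{ is not free})$, and integrate over $\tau>\sigma$.

Since $e^\sigma h(s)=e^\sigma-e^{\gamma-y}$, the coefficient multiplied by $h(s)$ is at least
$$1+e^\gamma h(y)-y\big(1-h(s)+h(\sigma)\big).\tag{10}$$
By (7), $e^{-\sigma-y}\ge e^{-H}\ge e^\gamma/2$. Therefore
$$h(s)-h(\sigma)=e^{-\sigma-y}(e^y-e^\gamma)\ \ge\ e^\gamma y/2-(e^\gamma-1).$$
The subtracted term in (10) is thus at most $e^\gamma(y-y^2/2)\le e^\gamma h(y)$. So (10) is at least 1, and the coefficient is at least the one in (9). □

**Extending the horizon.** We now combine the blocks with the low cells and the long intervals.

LEMMA 2.7 *Suppose there is a $(T,k,\kappa)$-scheme with $T\ge1/5$, $\kappa\ge\epsilon$, and $e^{T+\Delta}\le2-2\epsilon$. Then there is a $(T+\Delta,\,k+K,\,\kappa+\epsilon\Delta)$-scheme.*

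PROOF. Let $T'=T+\Delta$. Given $\mathcal J$ and a profile $\mu$ on $[0,T']$, draw the partition for the masses $X_I=\int_0^{T'}\mu_t(I)\,dt$. Put $r=(1+\epsilon/4)\theta$. We apply hiding, with $\rho_j=e^{T'}r_j$, to the following processes.

- For each low cell $c$, we run the given scheme on its short intervals. The event $\mathcal E_c$ says that no pinned interval of the schedule contains $c$. It is determined by the two neighboring points of $G_{i-1}$. We set $r_c=(1+\epsilon/4)m_c\le r$.
- For each block $B$, we run $P_B$, with the sure event and $r_B=r$.
- For the long intervals, we run the independent process, with the sure event and parameter $r$.

*The clocks.* Since $r_j\le\epsilon/32$, each clock satisfies
$$s_j(T')-\int_0^{T'}\mu_t(\mathcal E_j)\,dt\ \le\ \frac{r_j(e^{T'}-1)}{1-2r_j}\ \le\ (1-\epsilon)r_j .$$
For a low cell this gives $s_c(T')\le T'-\tfrac34\epsilon m_c\le T$, so the given scheme applies.

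A block has clock speed between 1 and $1/(1-2r)\le2$. Its clock ends at $H=T+\gamma$, where
$$\Delta\le\gamma\le\Delta+(1-\tfrac34\epsilon)\theta\le\theta-50\eta .$$
Also $e^{H+\gamma}\le(2-2\epsilon)e^{2\theta}\le2$. By Lemma 2.3, every high cell has $y_c(0)\ge\theta-3\eta$, and its integrated probability of being partial is at most $2\delta$. Thus (7) holds.

*The loss.* By Lemmas 2.1 and 2.5, the combined process has loss $\kappa+12\delta$ on the intervals that are not ignored. Averaging over the partition gives a certified process for all of $\mathcal J$. Its loss is $\kappa+12\delta+1/M\le\kappa+\epsilon\Delta$.

*The schedule.* Fix the partition. Independently draw the schedules $R_c$ of the low cells, the schedules $R_B$ of the blocks, and the final set $\Lambda$ of the independent process. Discard $R_c$ if a medium interval of some $R_B$, or a member of $\Lambda$, meets $c$. Discard each member of an $R_B$ that meets a member of $\Lambda$. Finally prune $\Lambda$. What remains is a schedule $R$.

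The set $R_c$ is discarded with probability at most $(m_c+\delta)/(1-2r)\le r_c$, independently of the schedules of the low cells. A long interval that meets a medium or short interval contains one of its endpoints. The expected number of members of $\Lambda$ through a point is at most $6\eta$. So each member of an $R_B$ or of $\Lambda$ is discarded with conditional probability at most $12\eta$.

Order the low cells by increasing $r_c$, followed by the blocks and then by $\Lambda$. Put $C=\bigcup_cR_c$. Inequality (1) and the pruning bound give
$$E\,g(R)\ge\sum_c(1-r_c)\,E\,g\Big(R_c\ \Big|\bigcup_{c'<c}R_{c'}\Big)+(1-12\eta)\,E\,g\Big(\Lambda\cup\bigcup_BR_B\ \Big|\ C\Big).$$
By Lemma 2.6, $R_B$ dominates the set that equals $P_B(H)$ with probability $1/Z$ and is empty otherwise. By independence and (1), the last expectation is at least
$$\frac1Z\,E\,g\Big(\Lambda\cup\bigcup_BP_B(H)\ \Big|\ C\Big).$$
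Moreover, $(1-12\eta)/Z\ge1-12\eta-\gamma-28\delta\ge1-r$.

By (6), $R$ therefore dominates the combined process at time $T'$ with each low cell's process replaced by $R_c$. That set in turn dominates the combined process itself.

*Efficiency.* There are $n^{O(K)}$ views, and each block has a bounded expected number of arrivals. Each profile passed to the given scheme has at most one more constant segment than $\mu$. The expectations and integrals in the certificates are estimated without bias by sampling their arguments. In Lemma 2.5 we draw $t$ from the exponential distribution, draw $u$ uniformly, and multiply by $U(\tau)\le 1/h(\eta)$. Thus the new scheme makes polynomially many calls to the old one, and its coefficients grow by a polynomial factor. □

**Finding the pseudo-schedule.** We use the following theorem of Zinkevich [21]. Let a compact convex set have diameter $D$. Suppose that after each choice of a point $x_i$ in it, an affine function $\Gamma_i$ with gradient of norm at most $G$ is revealed. Projected gradient ascent chooses $x_1,\dots,x_m$ so that every point $x$ of the set satisfies
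$$\sum_i\big(\Gamma_i(x)-\Gamma_i(x_i)\big)\le O\big((D^2+G^2)\sqrt m\big).$$

THEOREM 2.1 *For every fixed $\epsilon>0$, there is a randomized polynomial time algorithm for SIS whose schedule has expected profit at least $\mathrm{OPT}/(2+\epsilon)$.*

PROOF. Start from Lemma 2.2, regarded as having loss $\epsilon$, and apply Lemma 2.7 as long as possible. After at most $1/\Delta$ applications we have a $(T,k,2\epsilon)$-scheme with $h(T)\ge\frac12-\epsilon$ and $k\le2+K/\Delta$.

For a pseudo-schedule $x$ of degree $k$, run this scheme on $\mathcal I$ with the constant profile $x$. Let $R_x$ be its schedule, put $F(t)=E\,f(P(t))$, and define
$$\Gamma_x=\int_0^Te^{t-T}\big(F(t)+L_{t,\emptyset}\big)\,dt .$$
By (4) and domination,
$$x(\Gamma_x)=F(T)\le E\,f(R_x).$$
For an optimal schedule $O$, (5) gives $F(t)+L_{t,\emptyset}(O)\ge(1-2\epsilon)\mathrm{OPT}$. Hence
$$\Gamma_x(O)\ge(\tfrac12-2\epsilon)\mathrm{OPT}.$$

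We may assume $f(\mathcal I)>0$ and scale $f$ so that $f(\mathcal I)=1$. Then $\mathrm{OPT}\ge1/n$. Run projected gradient ascent on the polytope of pseudo-schedules, revealing in round $i$ an unbiased estimate of $\Gamma_{x_i}$. Projection is a convex quadratic program, and $D$ and $G$ are polynomially bounded. Taking expectations after a polynomial number $m$ of rounds gives
$$\frac1m\sum_iE\,f(R_{x_i})\ \ge\ \frac1m\sum_iE\,\Gamma_{x_i}(O)-\frac\epsilon n\ \ge\ (\tfrac12-3\epsilon)\mathrm{OPT}.$$
Output $R_{x_i}$ for a uniformly random $i$, and rescale $\epsilon$. The expected running time is $n^{2^{\mathrm{poly}(1/\epsilon)}}$. Aborting after $n/\epsilon$ times this bound costs at most $\epsilon\,\mathrm{OPT}$ more. □

*Remark.* We described the algorithm with real arithmetic, but polynomially many bits suffice. The recursion has constant depth, and all clocks are explicit expressions in $\exp$ and $\ln$. The discontinuous decisions are comparisons with continuous random variables and the comparisons that define the partition. The latter may use rounded masses, since the bounds derived from Lemma 2.3 hold with room to spare.

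**Batching.** In the problem of [4], weighted jobs belong to families, and jobs of one family may run together, up to a given batch size. Suppose the possible intervals are listed explicitly. Create one element for each machine, family, and interval. Let $f(S)$ be the maximum weight of jobs that can be assigned to the elements of $S$ within the batch size. This is the value of a transportation problem, so it is computable in polynomial time and is monotone submodular in $S$ [17]. Theorem 2.1 gives a $(2+\epsilon)$-approximation.

## 3. Hardness of Approximation

In a *coverage instance*, there are weighted jobs of total weight 1, each interval serves a set of jobs, and the profit is the weight served. The instance is *laminar* if any two intervals are disjoint or nested.

We reduce from label cover. An instance is a bipartite graph $(V,U,E)$, regular on each side, with a map $\pi_e$ from the labels of $V$ to the labels of $U$ for every edge $e$. A labeling satisfies $e=(v,u)$ if $\pi_e$ sends the label of $v$ to the label of $u$. For every $\zeta>0$, with label sets of constant size, it is NP-hard to distinguish the following cases [2, 18, 12]. In the YES case, some labeling satisfies every edge. In the NO case, no labeling satisfies more than a fraction $\zeta$ of the edges.

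Fix an integer $m\ge2$, and put
$$D=4m,\qquad k_\ell=m^{D-\ell},\qquad S=\sum_{\ell=0}^{D-1}k_\ell,\qquad\zeta=(2Dk_0^2)^{-2}.$$
For $0\le\ell\le D$, *layer* $\ell$ has vertex set $V^\ell\times U^{D-\ell}$, with tuples as labels. Vertices of layers $\ell+1$ and $\ell$ are adjacent if they form an edge $e$ in coordinate $\ell+1$ and agree elsewhere. Their map $\pi$ is $\pi_e$ in that coordinate and the identity elsewhere.

These graphs are regular on each side. In the YES case, one labeling satisfies all of them. In the NO case, fixing the other coordinates shows that at most a fraction $\zeta$ of the edges between two consecutive layers can be satisfied.

An *$\alpha$-reduction* maps label cover instances, in polynomial time, to laminar coverage instances whose optimum is 1 in the YES case and at most $\alpha$ in the NO case.

LEMMA 3.1 *If there is an $\alpha$-reduction with $\frac12+\frac1m\le\alpha\le1$, then there is an $(\alpha-\frac1{S+4})$-reduction.*

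PROOF. Call the output of the given reduction the *old* instance. For each vertex $v$ of layer $\ell$, each coloring $\chi$ of its labels with $k_\ell$ colors, and each color $i$, reserve a separate time *window* $(v,\chi,i)$. If $\ell<D$, put a copy of the old intervals in the window. For each label of color $i$, add an *outer* interval. The outer intervals of a window are nested and contain its copy.

Each layer $\ell<D$ has two kinds of jobs.

- There is a *bonus job* for each pair $(v,\chi)$. It is served by all outer intervals in the windows $(v,\chi,\cdot)$. These jobs have equal weights, totaling $1/m$.
- There is an *inner job* for each window $(u,\chi,i)$, old job $j$, neighbor $v$ of $u$ in layer $\ell+1$, and coloring $\chi'$ of the labels of $v$. It is served by the copies in $(u,\chi,i)$ of the intervals that serve $j$. It is also served by the outer interval of label $b$ in the windows $(v,\chi',\cdot)$ whenever $\chi(\pi(b))=i$. The weights of these jobs are proportional to the weight of $j$, and total $k_\ell$.

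The total weight is $S+4$. We normalize it at the end.

In the YES case, take a satisfying labeling. In each window $(v,\chi,i)$, choose the outer interval of $v$'s label if that label has color $i$. Otherwise, choose a schedule of the copy that serves all old jobs. Every job is then served.

In the NO case, fix a schedule, and call a window *closed* if it uses an outer interval. Let $n_\ell$ be the average number of closed windows per pair $(v,\chi)$ in layer $\ell$. The bonus jobs of that layer yield at most $n_\ell/m$.

For $u$ in layer $\ell$, choose a random neighbor $v$ in layer $\ell+1$ and a random coloring $\chi'$. Let $p_u(a)$ be the expected number of selected outer intervals in $(v,\chi',\cdot)$ whose label projects to $a$. Then
$$\sum_ap_u(a)\le k_{\ell+1},\qquad E_u\sum_ap_u(a)=n_{\ell+1},\qquad E_u\max_ap_u(a)\le k_{\ell+1}\zeta .$$
For the last inequality, label $u$ by a maximizer of $p_u$, and label $v$ by the outer interval selected in a random window of $v$, if there is one.

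For a uniformly random window $(u,\chi,i)$ of layer $\ell$, let $I$ indicate that it is closed, and put $z=\sum_{a:\chi(a)=i}p_u(a)$. Outer intervals serve at most a fraction $z$ of its inner jobs, independently of $j$. If the window is open, its copy serves old jobs of weight at most $\alpha$. In both cases the served fraction is at most
$$\alpha-\alpha I+(1-\alpha)z+Iz .$$

Given $u$, the variable $z$ has mean at most $1/m$ and variance at most $k_{\ell+1}\max_ap_u(a)$. By the Cauchy–Schwarz inequality,
$$E[Iz]\le E[I]/m+k_{\ell+1}\sqrt\zeta .$$
Also $k_\ell E[I]=n_\ell$ and $k_\ell E[z]=n_{\ell+1}$. Summing over the layers, the profit is at most
$$\alpha S+\sum_{\ell<D}\Big(\big(\tfrac2m-\alpha\big)n_\ell+(1-\alpha)n_{\ell+1}\Big)+Dk_0^2\sqrt\zeta .$$
The total coefficient of each $n_\ell$ with $\ell<D$ is nonpositive, and $n_D\le1$. So the profit is at most $\alpha S+1$. After normalization it is at most
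$$\frac{\alpha S+1}{S+4}\le\alpha-\frac1{S+4}.\qquad\square$$

THEOREM 3.1 *For every fixed $0<\epsilon<1$, it is NP-hard to approximate SIS within $2-\epsilon$, even on laminar coverage instances.*

PROOF. One interval serving one job gives a 1-reduction. At most $S+4$ applications of Lemma 3.1 give an $\alpha$-reduction with $\alpha<\frac12+\frac1m$. Each application multiplies the size by a polynomial, and $S$ depends only on $m$. Take $m$ large enough. □
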